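\documentclass[11pt]{article}
\usepackage[letterpaper,margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Sim}{\mathrm{Sim}}
\newcommand{\Ins}{\mathrm{Ins}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{Limits of Derandomization under Bandwidth Restrictions:\\ Ruling Sets of Power Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With unbounded messages, every polylogarithmic-round randomized algorithm for a locally checkable problem has a polylogarithmic-round deterministic counterpart. This paper shows that with $O(\log n)$-bit messages the statement fails for a classical symmetry-breaking problem, even if the deterministic algorithm may lose any constant factor in the quality of its output.

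A $\beta$-ruling set of the power graph $G^k$ is a set of nodes at pairwise distance more than $k$ such that every node is within distance $\beta k$ of the set. Luby's algorithm finds one with $\beta=1$ in $O(k\log n)$ rounds of the CONGEST model. We prove that for every constant $\beta$ and every constant $k>2^{5\beta+9}$, deterministic algorithms need $n^{\Omega(1)}$ rounds. The hard networks have unbounded degree and logarithmic diameter.

Consequently, the best ratio $\beta$ attainable deterministically in $n^{o(1)}$ rounds is $\Omega(\log k)$. Maus, Peltonen and Uitto attain $\beta=k$, so the dependence on $k$ in their result cannot be removed.

The proof also applies to graph streams in which edges may repeat. There, the memory that a deterministic algorithm with polylogarithmically many passes needs for a $\beta$-ruling set of an $N$-vertex graph is $N^{1+\Theta(2^{-\beta})}$, for every constant $\beta$.
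\end{abstract}

\section{Introduction}

\subsection{Motivation}
Censor-Hillel, Parter and Schwartzman~\cite{CPS} asked how much randomization helps for local problems when messages are small. They showed that a maximal independent set (MIS) can be computed deterministically in $O(D\log^2 n)$ rounds of the CONGEST model, where $D$ is the diameter. Their method shrinks the sample space of a randomized algorithm and searches it with conditional expectations.

For the LOCAL model, in which messages are unbounded, the question has since been settled up to polylogarithmic factors: every locally checkable problem with a polylogarithmic randomized algorithm has a polylogarithmic deterministic one~\cite{GHK,RG}. For CONGEST, there are derandomizations of individual problems, including MIS~\cite{CPS,RG} and coloring~\cite{BKM}. Maus, Peltonen and Uitto~\cite{MPU} describe it as a major open problem to determine which problems can be derandomized in this model.

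Ruling sets are a natural test case. A \emph{$\beta$-ruling set} of a graph is an independent set such that every vertex is within distance $\beta$ of it; an MIS is a $1$-ruling set. Algorithms for network decomposition, shattering and spanners use ruling sets of the power graph $G^k$, in which two nodes are adjacent if their distance in the network $G$ is at most $k$~\cite{AGLP,MPU}. Such a set has separation more than $k$ and covering radius at most $\beta k$ in $G$. We call $\beta$ its \emph{ratio}.

With either randomness or large messages, ratio $1$ is attainable. Luby's algorithm~\cite{Luby} runs on $G^k$ in $O(k\log n)$ CONGEST rounds (see~\cite[Section 8.1]{MPU}), and $k\cdot\mathrm{polylog}\,n$ deterministic LOCAL rounds suffice~\cite{RG}. With neither, two results are known. The digit-by-digit algorithm attains ratio $\beta$ in $O(k\beta n^{1/\beta})$ rounds~\cite{AGLP,SEW,KMW}, and the sparsification of~\cite{MPU} attains ratio $k$ in $k^2\,\mathrm{polylog}\,n$ rounds. So every known deterministic algorithm either takes polynomial time or has a ratio that is not an absolute constant. We prove that this is unavoidable.

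\subsection{Our Contribution}

\paragraph{Ruling sets in the CONGEST model:}
Our main result applies to all deterministic algorithms. They may use unbounded local computation, and nodes may know $n$ and the identifiers of their neighbors.

\newcommand{\MainTheorem}{There is an absolute constant $c>0$ such that the following holds for all positive integers $\beta,k,n,R,B$ with $k>2^{5\beta+9}$. If a deterministic $R$-round algorithm with $B$-bit messages computes a $\beta$-ruling set of $G^k$ in every connected $n$-node network $G$, then
\[
R\cdot B\;\ge\; c\cdot 2^{-25\beta}\cdot (n/k)^{2^{-10\beta-15}} .
\]}
\begin{theorem}\label{thm:main}
\MainTheorem
\end{theorem}

The networks in the proof have diameter $O(k\log n)$. For constant $\beta$ and $k$, the theorem gives a problem that takes $O(\log n)$ randomized CONGEST rounds and polylogarithmically many deterministic LOCAL rounds, but $n^{\Omega(1)}$ deterministic CONGEST rounds. In particular, no choice of sample space or pessimistic estimator extends the method of~\cite{CPS} to it.

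\begin{corollary}\label{cor:ratio}
Consider deterministic CONGEST algorithms for $\beta$-ruling sets of $G^k$.
\begin{enumerate}
\item[(a)] For constant $\beta$ and $k$, a running time of $n^{o(1)}$ requires $\beta\ge(\log k-9)/5$.
\item[(b)] For $k\le\sqrt n$, a polylogarithmic running time requires $\beta=\Omega(\min\{\log k,\log\log n\})$.
\end{enumerate}
\end{corollary}

We do not close the gap between this $\Omega(\log k)$ and the upper bound $k$ of~\cite{MPU}.

To prove the theorem, we arrange polynomially many players in a tree of depth $2^{O(\beta)}$. The leaves hold overlapping edge sets, and the root must find a ruling set of their union. A deterministic protocol may output two vertices together only if they are non-adjacent in \emph{every} input consistent with what the root has seen. We construct an execution in which very few pairs are certified in this way, so the output is small. At the same time we keep the actual graph so sparse that a small set cannot rule it.

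The two goals are reconciled by changing the inputs while the protocol runs. When a set of pairs is about to be certified, we insert a random sample of them as edges, without changing any message that the root has seen. An insertion replaces the input of an entire subtree. The Park--Pham theorem~\cite{PP} lets us find all replacement inputs inside one sparse random graph. Each level of the tree then reduces the number of certified pairs by a polynomial factor $g$, while the average degree stays $g^{O(1)}$.

\paragraph{Ruling sets in graph streams:}
The same argument gives a streaming lower bound, in which the dependence of the exponent on $\beta$ is optimal up to a constant factor.

\newcommand{\StreamTheorem}{Fix an integer $\beta\ge1$, and consider deterministic algorithms that compute a $\beta$-ruling set of an $N$-vertex graph from an insertion-only stream in which edges may repeat. For large $N$, an algorithm with $R$ passes and $NB$ bits of memory, where $B$ is a positive integer, has $RB\ge N^{2^{-\beta-6}}$. On the other hand, $\beta$ passes and $O(N^{1+1/(2^\beta-1)}\log^2N)$ bits suffice.}
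\begin{theorem}\label{thm:stream}
\StreamTheorem
\end{theorem}

For comparison, a randomized algorithm computes an MIS in $O(\log\log N)$ passes with $N\,\mathrm{polylog}\,N$ bits~\cite{ACGMW}.

\subsection{Related Work}

\paragraph{Ruling sets and power graphs.}
Ruling sets in general graphs were introduced by Awerbuch et al.~\cite{AGLP}. The closest work to ours is~\cite{MPU}, which also surveys the known algorithms for power graphs. Balliu, Brandt and Olivetti~\cite{BBO} proved lower bounds for ruling sets in the LOCAL model. Such bounds cannot exceed $k\cdot\mathrm{polylog}\,n$. We know of no published super-polylogarithmic CONGEST lower bound for ruling sets of $G^k$ with constant $k$.

\paragraph{Separations under bandwidth restrictions.}
Censor-Hillel, Khoury and Paz~\cite{CKP} separated deterministic from randomized CONGEST algorithms for a global problem that encodes equality testing. Balliu et al.~\cite{BCMOS} constructed a locally checkable labeling that takes $O(\log n)$ LOCAL rounds and $\widetilde\Omega(\sqrt n)$ CONGEST rounds. Their lower bound also holds for randomized algorithms, so it does not limit derandomization.

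\paragraph{Deterministic streaming lower bounds.}
Assadi, Chen and Sun~\cite{ACS} proved a one-pass lower bound for deterministic coloring. They track the pairs that an algorithm has certified as non-edges, and shrink this set with random subgraphs of increasing density. Ye~\cite{Ye} extended the approach to independent sets. We borrow this idea. In one pass, each subgraph can be chosen after the previous message is known, whereas in our setting all players speak many times.

\paragraph{Spread families.}
Passing from a large family of sets to a spread subfamily by fixing a kernel is a standard step in sunflower bounds~\cite{ALWZ}. A similar step appears in lifting theorems~\cite{GPW}. The fact that a random set contains a member of a spread family is due to Alweiss et al.~\cite{ALWZ} and Frankston et al.~\cite{FKNP}. We derive the version that we need from~\cite{PP}.

\section{Preliminaries and Notation}\label{sec:prelim}

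Logarithms are in base $2$, and $N\ge2$. We write $V=\{1,\dots,N\}$, and $E$ for the set of all unordered \emph{pairs} of distinct elements of $V$. A \emph{$q$-random} subset contains each element independently with probability $q$.

\paragraph{The CONGEST model.}
In each round, every node of the network may send a message of at most $B$ bits to each neighbor. The standard model has $B=O(\log n)$. At the end, every node declares whether it belongs to the output.

\paragraph{Tree protocols.}
For an integer $L\ge 2$, let $\Tcal(N,L)$ be the rooted tree whose leaves all have height $0$ and whose root has height $L$, in which the root has $M$ children and every other internal node has $A$ children, where
\[
M=\lceil 128L^2\ln N\rceil,\qquad A=16L^2N^2 .
\]
The subtrees of the $M$ children of the root are called \emph{branches}. Each leaf $z$ has an input $x_z\subseteq E$. We fix a balanced binary tree $F$ on the vertex set $V$, which will keep our networks connected. The inputs define the graph
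\[
H=\Big(V,\;F\cup\bigcup_z x_z\Big).
\]

A \emph{tree protocol} consists of $R$ \emph{sweeps}. In a sweep, a $C$-bit token makes a depth-first traversal of the tree in a fixed order. Whenever a node passes the token on, it sets its content as a deterministic function of everything it has received so far and, if it is a leaf, of its input. These functions are defined on all token sequences. After the last sweep, the root produces the output.

The \emph{transcript} of a non-root node is the sequence of tokens on the edge to its parent. Suppose we replace the inputs below a node by others that return the same tokens in response to the same received tokens. Then the execution outside its subtree is unchanged.

\paragraph{Spread random sets.}
A random set $y$ is \emph{$\kappa$-spread} if $\Pr[D\subseteq y]\le\kappa^{|D|}$ for every set $D$. An increasing family $\mathcal F$ of subsets of a finite set is \emph{$\kappa$-small} if there is a family $\mathcal G$ with $\sum_{D\in\mathcal G}\kappa^{|D|}\le1/2$ such that every member of $\mathcal F$ contains a member of $\mathcal G$.

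\begin{theorem}[{\cite[Theorem 1.1]{PP}}]\label{thm:pp}
There is an absolute constant $K_0$ such that the following holds. Let $\mathcal F$ be a nontrivial increasing family that is not $\kappa$-small and whose minimal members have size at most $r$, where $r\ge2$. Then a $\min\{1,K_0\kappa\log r\}$-random set belongs to $\mathcal F$ with probability at least $1/2$.
\end{theorem}

\begin{corollary}\label{cor:spread}
There is an absolute constant $c_0$ such that the following holds. Let $y$ be a $\kappa$-spread random subset of a set of size at most $N^2$, and let $c_0\kappa\log^2N\le\eps\le1$. Then an $\eps$-random set contains a member of the support of $y$ with probability at least $1-N^{-2}$.
\end{corollary}

\begin{proof}
We may assume that the empty set is not in the support. Let $\mathcal F$ consist of the supersets of members of the support. If every member of $\mathcal F$ contains a member of $\mathcal G$, then $1\le\sum_{D\in\mathcal G}\Pr[D\subseteq y]\le\sum_{D\in\mathcal G}\kappa^{|D|}$. So $\mathcal F$ is not $\kappa$-small. Apply Theorem~\ref{thm:pp} with $r=N^2$, and take the union of $\lceil2\log N\rceil$ independent random sets.
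\end{proof}

\section{A Lower Bound for Tree Protocols}\label{sec:tree}

This section proves the communication bound from which our other lower bounds follow.

\begin{theorem}\label{thm:tree}
There is an absolute constant $c_1$ such that the following holds. Let $\beta,R,B$ be positive integers and let $L=2^{\beta+5}$. If a tree protocol on $\Tcal(N,L)$ with $R$ sweeps and $NB$-bit tokens outputs a $\beta$-ruling set of $H$ for all inputs, then
\[
RB>\frac{N^{1/(L+5)}}{c_1L^3\log^2N}.
\]
\end{theorem}

\paragraph{The challenge.}
An adversary for such a protocol has three difficulties to overcome.
\begin{enumerate}
\item[(C1)] No input distribution fixed in advance is hard, because the problem is easy with randomness. The inputs have to react to the protocol after every player has already spoken.
\item[(C2)] Many subtrees have their inputs changed, yet the union of all inputs has to remain sparse.
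\item[(C3)] A pair has to be dealt with before it is certified, but dealing with every pair that some node has examined would add too many edges.
\end{enumerate}
Section~\ref{sec:insertion} gives the combinatorial tool for (C2). The simulators and the schedule of Section~\ref{sec:adversary} address (C1) and (C3), respectively.

\subsection{An insertion lemma}\label{sec:insertion}

Let $P$ be a linearly ordered set. A map $\Ins:2^P\to2^P$ is \emph{predictable} if, for every $e\in P$, whether $e\in\Ins(y)$ depends only on the elements of $y$ that precede $e$. On a first reading one can take $\Ins(y)=P$, which is the case that arises at the leaves.

Fix a family $X\subseteq2^P$, a member $y\in X$ and a set $W\subseteq P$. A \emph{witness} for $e$ is a set $y'\in X$ such that
\[
e\in y'\cap\Ins(y')\qquad\text{and}\qquad y'\subseteq y\cup W\cup\{e\}.
\]
An element $e\in\Ins(y)$ is \emph{lost} if it has no witness. The next lemma says that for almost every $y$, one sparse random set $W$ provides witnesses for almost all elements.

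\begin{lemma}\label{lem:insertion}
Let $|P|\le N^2$, $q,\theta\in(0,1)$, $\Lambda\ge3$ and $4c_0(q/\theta)\log^2N\le\eps\le1$. Let $\Ins$ be predictable and let $X\subseteq2^P$. Call $y\in X$ \emph{bad} if, for an $\eps$-random $W$, the expected number of lost elements exceeds $4\Lambda/q+4\theta|P|$. Then a $q$-random subset of $P$ is a bad member of $X$ with probability at most $2^{-\Lambda}$.
\end{lemma}

\begin{proof}
Let $\Bcal$ be the family of bad sets. For $K\subseteq P$, let $\mu_K$ be the law of a $q$-random set conditioned on containing $K$. Suppose that $\mu_\emptyset(\Bcal)>2^{-\Lambda}$.

Choose $K$ to maximize $2^{-|K|}\mu_K(\Bcal)$. Then $\mu_K(\Bcal)>2^{|K|-\Lambda}$, so $|K|\le\Lambda$ and $\mu_K(\Bcal)>2^{-\Lambda}$. Let $\nu$ be $\mu_K$ conditioned on $\Bcal$. By maximality, every $D$ disjoint from $K$ satisfies
\begin{equation}\label{eq:spread}
\Pr_{y\sim\nu}[D\subseteq y]=q^{|D|}\,\frac{\mu_{K\cup D}(\Bcal)}{\mu_K(\Bcal)}\le(2q)^{|D|}.
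\end{equation}
Let $U$ be the set of $e\in P\setminus K$ with $\Pr_{y\sim\nu}[e\in y\cap\Ins(y)]<\theta q$.

Consider $e\in P\setminus(K\cup U)$, and draw $y'$ from $\nu$ conditioned on $e\in y'\cap\Ins(y')$. By~\eqref{eq:spread}, every nonempty $D$ disjoint from $K\cup\{e\}$ satisfies
\[
\Pr[D\subseteq y']\le\frac{(2q)^{|D|+1}}{\theta q}\le(4q/\theta)^{|D|}.
\]
So $y'\setminus(K\cup\{e\})$ is $(4q/\theta)$-spread. By Corollary~\ref{cor:spread}, with probability at least $1-N^{-2}$ some such $y'$ lies in $K\cup W\cup\{e\}$. This $y'$ is a witness for $e$ with respect to every $y$ in the support of $\nu$, because these sets contain $K$.

Hence, for every such $y$, the expected number of lost elements outside $U$ is at most $\Lambda+1$. Since $y$ is bad and $\Lambda\ge3$,
\begin{equation}\label{eq:many}
|\Ins(y)\cap U|>4\Lambda/q+4\theta|P|-\Lambda-1\ge2(\Lambda+1)/q+4\theta|P| .
\end{equation}

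Define $\Phi(y)=\frac q2|\Ins(y)\cap U|-|y\cap\Ins(y)\cap U|$. By the definition of $U$ and Markov's inequality, $|y\cap\Ins(y)\cap U|\le2\theta q|P|$ with $\nu$-probability at least $1/2$. In that case~\eqref{eq:many} gives $\Phi(y)\ge\Lambda+1$. Therefore
\[
\E_{y\sim\mu_K}\big[2^{\Phi(y)}\big]\ge\tfrac12\,\mu_K(\Bcal)\,2^{\Lambda+1}>1 .
\]
On the other hand, reveal $y\sim\mu_K$ element by element. When we reach $e\in U$, we already know whether $e\in\Ins(y)$. If it is, then $e$ contributes to $2^{\Phi(y)}$ a factor with conditional expectation $2^{q/2}(1-q/2)\le1$. All other elements contribute the factor $1$. Thus $\E_{y\sim\mu_K}[2^{\Phi(y)}]\le1$, a contradiction.
\end{proof}

\subsection{The adversary}\label{sec:adversary}

Let $g=N^{1/(L+5)}$. Assume for a contradiction that there is a correct protocol with $g\ge c_1L^3RB\log^2N$. Set
\[
C=NB,\qquad S=MR,\qquad \eta=\frac1{8L},\qquad \Lambda=4SC+2\log N,\qquad\theta=g^{-2},
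\]
and for $0\le\ell<L$ set
\[
q_\ell=g^{\ell+3}/N,\qquad \eps_\ell=g^{\ell+6}/N\le 1 .
\]
If $c_1$ is large enough, then
\begin{equation}\label{eq:params}
S\le\eta g/10,\qquad \Lambda\le gN,\qquad 8L^2+1\le g,\qquad 4c_0\log^2N\le g .
\end{equation}
In particular, Lemma~\ref{lem:insertion} applies with $q=q_\ell$ and $\eps=\eps_\ell$.

A \emph{stage} is one visit of the token to one branch, so there are $S$ stages. Let $\Pi_s$ be the sequence of tokens that the root sends and receives in the first $s$ stages. Between stages $s$ and $s+1$, the adversary performs \emph{update} $s$.

Initially, every pair is \emph{active} and has \emph{level} $0$. In an update, an active pair is either left alone, \emph{promoted} to the next level, or \emph{discarded}, which makes it inactive forever. Levels never exceed $L-1$. These decisions form the \emph{schedule}, which is common to all branches. Let $P_{\ell,s}$ be the set of pairs that reached level $\ell$ at some time before stage $s$, and let $P_\ell=P_{\ell,S}$. Thus $P_{0,s}=E$.

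\paragraph{Random tapes.}
Each branch has its own \emph{tape}. It consists of
\begin{itemize}
\item a $q_\ell$-random set $Y_\ell\subseteq E$, for each $0\le\ell<L$;
\item an $\eps_\ell$-random set $W_{\ell,s}\subseteq E$, for each $0\le\ell<L$ and $1\le s\le S$;
\item a uniform index $\chi_{\ell,s}(e)\in\{1,\dots,A\}$, for each $1\le\ell<L$, $1\le s<S$ and $e\in E$.
\end{itemize}
All these choices are independent, within a branch and across branches. All nodes of a branch use the same tape.

\paragraph{Tool 1: Simulators.}
Fix a branch, its tape and a schedule. For each node $a$ of the branch and each $y\subseteq E$, we define a machine $\Sim(a,y)$ that answers tokens on behalf of the subtree of $a$. It maintains \emph{current inputs} for the leaves below $a$, and a set of pairs that it \emph{holds}. The machines are defined by induction on the height, together with the following notion.

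\begin{definition}\label{def:available}
Let $b$ be a node of height $\ell$, with a given transcript up to the end of stage $s$. A pair $e\in P_{\ell,s}$ is \emph{available} at $b$ after stage $s$ if there is a set
\[
y'\subseteq P_{\ell,s}\cap(Y_\ell\cup W_{\ell,s}\cup\{e\})
\]
such that $\Sim(b,y')$, run to the end of stage $s$ on the tokens that $b$ received, returns the tokens that $b$ returned and holds $e$. We call $y'$ a \emph{witness}.
\end{definition}

If $a$ is a leaf, then $\Sim(a,y)$ runs the program of $a$ on the input $y$. It holds the pairs in $y$, and by convention every pair is \emph{insertable} at $a$.

If $a$ has height $\ell\ge1$, then $\Sim(a,y)$ runs the program of $a$, and initially each child $b$ is played by $\Sim(b,Y_{\ell-1})$. Its current inputs are those of the machines that play its children. It handles update $s$ as follows.
\begin{enumerate}
\item Each pair $e$ that is promoted to level $\ell$ in this update is \emph{assigned} to child number $\chi_{\ell,s}(e)$.
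\item Such a pair is \emph{insertable} at $a$ if it is available at its assigned child after stage $s$, and no other pair has been assigned to that child in this update or an earlier one.
\item If $e$ is insertable and $e\in y$, then the machine of its assigned child $b$ is \emph{replaced}. The new machine is $\Sim(b,y')$ for the lexicographically first witness $y'$, in the state it reaches at the end of stage $s$. From now on, $\Sim(a,y)$ holds $e$.
\item The machines of all children then handle update $s$.
\end{enumerate}

Let $Z_\ell$ be the union of the sets $Y_\ell$ and $W_{\ell,s}$ over all $s$ and all branches.

\begin{lemma}\label{lem:sim}
Let $a$ have height $\ell$. At all times, $\Sim(a,y)$ has the following properties.
\begin{enumerate}
\item[(a)] On the current inputs and the tokens received so far, the real subtree of $a$ returns the same tokens as the machine did.
\item[(b)] Every pair that the machine holds belongs to one of its current inputs.
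\item[(c)] Its current inputs are contained in $(y\cap P_\ell)\cup\bigcup_{i<\ell}(P_i\cap Z_i)$.
\item[(d)] If $\ell\ge1$, its run to the end of stage $s$ and the set of pairs that are insertable in update $s$ depend on $y$ only through $y\cap P_{\ell,s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $\ell$; the case of a leaf is immediate. Property (a) holds because a replacement preserves the transcript of the child. For (b), the new machine of the assigned child holds $e$, and by Step 2 that child is never replaced again. For (c), each child is played either with the set $Y_{\ell-1}\subseteq Z_{\ell-1}$ or with a subset of $Z_{\ell-1}\cup\{e\}$ for some $e\in y\cap P_\ell$. For (d), the machine reads $y$ only in Step 3, and only on the pairs that are being promoted to level $\ell$.
\end{proof}

The adversary runs the program of the root, and plays each child $a$ of the root by $\Sim(a,Y_{L-1})$ with the tape of its branch. By Lemma~\ref{lem:sim}(a), $\Pi_s$ is always what the root sees in a real execution on the current inputs.

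A non-root node is \emph{original} as long as neither its machine nor that of an ancestor has been replaced. An original node $b$ of height $\ell$ is played by $\Sim(b,Y_\ell)$. A machine replaces at most $|E|$ children, since a pair is promoted to each level at most once. So at every time, in every branch and at every height, the fraction of nodes that are not original is at most
\begin{equation}\label{eq:xi}
\xi:=L|E|/A\le\eta/4 .
\end{equation}

\paragraph{Tool 2: A schedule determined by the root.}
Update $s$ will be a function of $\Pi_s$ alone. Suppose that the earlier updates have been defined in this way. Then the execution to the end of stage $s$ is a well-defined function of the random tapes.

Let $e$ be a pair that is active and has level $\ell$ during stage $s$. For a branch $t$, define
\[
h_t(e,s)=\Pr[\,b\text{ is original and $e$ is available at $b$ after stage }s\mid\Pi_s\,],
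\]
where the probability is over the tapes and an independent uniform node $b$ of height $\ell$ in branch $t$. Let $h(e,s)$ be the average of $h_t(e,s)$ over the $M$ branches. The pair $e$ is \emph{triggered} in update $s$ if
\[
h(e,s)<\alpha_\ell,\qquad\text{where}\quad\alpha_\ell=1-4\eta(\ell+1)\ge1/2 .
\]

Promoting every triggered pair could give one vertex a huge degree. To prevent this, each vertex has a \emph{load}, initially $1$. Define
\[
d_i=g^{6\cdot2^i-10},\qquad\text{so that}\quad d_1=g^2\quad\text{and}\quad d_{i+1}=g^{10}d_i^2 .
\]
The \emph{class} of a vertex is the number of the thresholds $d_1,\dots,d_\beta$ that its load exceeds. The schedule for update $s$ is determined in two steps.
\begin{enumerate}
\item Each triggered pair of level $\ell$ adds $g^{\ell+1}/N$ to the loads of both its endpoints.
\item A triggered pair is promoted if its level is below $L-1$ and its endpoints now have the same class. Otherwise it is discarded.
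\end{enumerate}
Pairs that are not triggered are left alone. This completes the definition of the adversary.

\subsection{Analysis}

A value $\pi$ of $\Pi_s$ determines both the schedule so far and the tokens sent to every branch. The event $\Pi_s=\pi$ says that each branch returns the tokens prescribed by $\pi$, and for each branch this is a condition on its own tape. Hence:
\begin{itemize}
\item[($\ast$)] Conditioned on $\Pi_s$, the tapes of different branches are independent. The tape of a branch that is not visited in stage $s$ has the same law given $\Pi_s$ as given $\Pi_{s-1}$.
\end{itemize}
Also, $W_{\ell,s}$ and $\chi_{\ell,s}$ are first read in update $s$, so they are independent of the execution to the end of stage $s$.

Suppose that $e$ is promoted to level $\ell$ in update $s$. Let $a_t$ be an independent uniform node of height $\ell$ in branch $t$. Let $J_t(e)$ be the event that $a_t$ is original at the start of this update and $e$ is insertable at $a_t$. The assigned child of $a_t$ is a uniform node of height $\ell-1$, independent of the execution so far and of $W_{\ell-1,s}$. It is shared with another pair with probability at most $|E|/A\le\xi$. Therefore
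\begin{equation}\label{eq:entry}
\Pr[J_t(e)\mid\Pi_s]\ge h_t(e,s)-\xi .
\end{equation}

We first show that pairs are triggered in time.

\begin{lemma}\label{lem:health}
If $e$ is active and has level $\ell$ during stage $s$, then $h(e,s)\ge\alpha_\ell-\eta$.
\end{lemma}

\begin{proof}
We use induction on $s$. For $s=1$, the set $\{e\}$ is a witness at every leaf of every unvisited branch, so $h(e,1)\ge1-1/M\ge 1-\eta$.

Let $s>1$, and let $t$ be a branch that is not visited in stage $s$. We claim that $h_t(e,s)\ge h_t(e,s-1)-2\xi$. By ($\ast$), we may compute both quantities conditioned on $\Pi_{s-1}$.

Suppose first that $e$ was left alone in update $s-1$. A node that is still original has the same transcript as after stage $s-1$. A set $y'$ whose machine reproduced this transcript and held $e$ then still does so now. The sets $W_{\ell,s-1}$ and $W_{\ell,s}$ have the same law, and both are independent of the execution to the end of stage $s-1$, of $Y_\ell$, and of the collection of such $y'$. By~\eqref{eq:xi}, $h_t(e,s)\ge h_t(e,s-1)-\xi$.

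Suppose next that $e$ was promoted to level $\ell$ in update $s-1$. Assume that $J_t(e)$ occurs and that $a_t$ is still original. Let $y'=(Y_\ell\cap P_{\ell,s})\cup\{e\}$. This set agrees with $Y_\ell$ on $P_{\ell,s-1}$, and $a_t$ has received no token since stage $s-1$. By Lemma~\ref{lem:sim}(d), $\Sim(a_t,y')$ reproduces the transcript of $a_t$ and finds $e$ insertable. So it holds $e$, and $y'$ is a witness. The claim now follows from~\eqref{eq:xi} and~\eqref{eq:entry}.

Only one branch is visited in stage $s$, so
\[
h(e,s)\ge h(e,s-1)-1/M-2\xi\ge h(e,s-1)-\eta .
\]
If $e$ was left alone, then $h(e,s-1)\ge\alpha_\ell$. If it was promoted, the induction hypothesis gives $h(e,s-1)\ge\alpha_{\ell-1}-\eta\ge\alpha_\ell$.
\end{proof}

Let $I$ be the output of the root, which is a function of $\Pi_S$.

\begin{corollary}\label{cor:active}
No pair that is active during stage $S$ has both endpoints in $I$.
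\end{corollary}

\begin{proof}
For such a pair $e$ we have $h(e,S)>0$. So for some tapes that produce the same $\Pi_S$, the pair $e$ is available at an original node $b$, with some witness $y'$. Take the current inputs of that execution, and replace those below $b$ by the current inputs of $\Sim(b,y')$. By Lemma~\ref{lem:sim}(a,b), we obtain inputs on which the root sees $\Pi_S$ and $e$ is an edge. The protocol outputs $I$ on these inputs too, and its output is independent.
\end{proof}

We next show that few pairs are triggered. Say that a pair $e\in P_{\ell,s}$ is \emph{lost} at a node $b$ of height $\ell$ after stage $s$ if $b$ is original, $e$ was insertable at $b$, and $e$ is not available at $b$ after stage $s$.

\begin{lemma}\label{lem:lost}
For every node $b$ of height $\ell<L$ and every $s$, the expected number of pairs lost at $b$ after stage $s$ is at most $4\Lambda/q_\ell+4\theta\,\E|P_\ell|+1$.
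\end{lemma}

\begin{proof}
Fix the part of the tape that the machines $\Sim(b,\cdot)$ read. It consists of $Y_i$ and $W_{i,\cdot}$ for $i<\ell$, and $\chi_{i,\cdot}$ for $i\le\ell$. The set $Y_\ell$ remains $q_\ell$-random.

A \emph{history} consists of a possible value of $\Pi_s$ and a transcript of $b$ to the end of stage $s$. There are at most $2^{4SC}$ histories. Each of them determines the schedule so far, and with it the set $P=P_{\ell,s}$. Order $P$ by the time of promotion to level $\ell$, breaking ties arbitrarily.

For $y\subseteq P$, run $\Sim(b,y)$ on the tokens that $b$ receives in the history. Let $\Ins(y)$ be the set of pairs of $P$ that are insertable in this run. This map is predictable: for $\ell\ge1$ by Lemma~\ref{lem:sim}(d), and for $\ell=0$ because it is constant. The machine holds exactly the pairs in $y\cap\Ins(y)$. Let $X$ be the family of sets $y$ for which it returns the tokens prescribed by the history.

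Apply Lemma~\ref{lem:insertion} to each history. Except with probability $2^{4SC-\Lambda}=N^{-2}$, there is no history for which $Y_\ell\cap P$ is a bad member of $X$. The exceptional event contributes at most $1$ to the expectation.

If $b$ is original, then $Y_\ell\cap P\in X$ for the actual history. The pairs lost at $b$ are then exactly the lost elements of Section~\ref{sec:insertion}, for $y=Y_\ell\cap P$ and $W=W_{\ell,s}\cap P$. The set $W_{\ell,s}$ is independent of $Y_\ell$, of the fixed part of the tape, and of the execution so far. So outside the exceptional event, the conditional expected number of lost pairs is at most $4\Lambda/q_\ell+4\theta|P|$.
\end{proof}

For $0\le\ell<L$, let $Q_{\ell+1}$ be the set of pairs that are ever triggered at level $\ell$, and let $Q_0=E$. Then $P_\ell\subseteq Q_\ell$.

\begin{lemma}\label{lem:triggered}
For $0\le\ell\le L$, we have $\E|Q_\ell|\le N^2/g^\ell$.
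\end{lemma}

\begin{proof}
The case $\ell=0$ is trivial. Assume the bound for some $\ell<L$. Choose independent uniform nodes $a_1,\dots,a_M$ of height $\ell$, one in each branch. For a pair $e$ that reaches level $\ell$, let $J(e)$ be the fraction of branches $t$ for which $J_t(e)$ occurs. For $\ell=0$, we take all the events $J_t(e)$ to be certain. Call $e$ \emph{unlucky} if it reaches level $\ell$ and $J(e)<\alpha_\ell+2\eta$.

For $\ell=0$, no pair is unlucky. For $\ell\ge1$, condition on a value of $\Pi_{s'}$ for which $e$ is promoted to level $\ell$ in update $s'$. By ($\ast$), the events $J_t(e)$ are independent. By~\eqref{eq:entry} and Lemma~\ref{lem:health}, their average probability is at least
\[
\alpha_{\ell-1}-\eta-\xi\ge\alpha_\ell+2\eta+3\eta/4 .
\]
By Hoeffding's inequality, $e$ is unlucky with probability at most $\exp(-M\eta^2)\le N^{-2}$. So the expected number of unlucky pairs is at most $1$.

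Now suppose that $e$ is active and has level $\ell$ during stage $s$. Let $f(e,s)$ be the fraction of branches $t$ such that $e$ is lost at $a_t$ after stage $s$, plus $1$ if $e$ is unlucky. For all other pairs let $f(e,s)=0$. If $J_t(e)$ occurs and $a_t$ is still original, then $e$ is either available or lost at $a_t$. Moreover, $J(e)\ge\alpha_\ell+2\eta$ unless $e$ is unlucky, and $\alpha_\ell+2\eta\le1$. Together with~\eqref{eq:xi}, this gives
\[
h(e,s)\ge\alpha_\ell+2\eta-\xi-\E[f(e,s)\mid\Pi_s].
\]
Hence $e$ is triggered in update $s$ only if $\E[f(e,s)\mid\Pi_s]\ge\eta$. Summing over $e$ and $s$, and using Lemma~\ref{lem:lost} and~\eqref{eq:params}, we get
\[
\E|Q_{\ell+1}|\le\frac S\eta\left(\frac{4\Lambda}{q_\ell}+4\theta\,\E|P_\ell|+2\right)
\le\frac g{10}\left(\frac{5N^2}{g^{\ell+2}}+\frac{4N^2}{g^{\ell+2}}\right)\le\frac{N^2}{g^{\ell+1}}.\qedhere
\]
\end{proof}

Let $H$ be the graph defined by the current inputs at the end of stage $S$. Let $V_i$ be the set of vertices whose final load exceeds $d_i$.

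\begin{lemma}\label{lem:degree}
With probability at least $3/4$, for every vertex $u$ and every $1\le i\le\beta$, the closed neighborhood of $u$ in $H$ has at most $g^9d_i$ vertices outside $V_i$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sim}(c), every edge of $H$ lies in $F$ or in some $P_\ell\cap Z_\ell$. No machine reads whether $e\in Y_\ell$ or $e\in W_{\ell,s}$ before $e$ reaches level $\ell$. We may therefore draw all these bits, in all branches, at the moment when $e$ reaches level $\ell$. Conditioned on everything drawn earlier, $e$ then falls into $Z_\ell$ with probability at most
\[
M(S+1)\eps_\ell\le g^8\cdot g^\ell/N .
\]

Fix $u$ and $i$. Consider the occasions on which a pair containing $u$ reaches a level $\ell$ while the load of $u$ is at most $d_i$. Here the load is measured after Step 1 of the schedule, and the initial placement at level $0$ counts as an occasion. Each occasion accounts for $g^\ell/N$ of the load of $u$. So the conditional probabilities above sum to at most $g^8d_i$ over these occasions.

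Let $\Psi$ be the number of occasions on which the pair falls into $Z_\ell$. An occasion of conditional probability $p$ multiplies $2^\Psi$ by $1+p\le\exp(p)$ in expectation. Hence $\E[2^\Psi]\le\exp(g^8d_i)$, and $\Pr[\Psi>g^9d_i/2]\le2^{-g}$. Since $g\ge c_1L^3\log^2N$, a union bound shows that with probability at least $3/4$ we have $\Psi\le g^9d_i/2$ for all $u$ and $i$.

Let $uv\in P_\ell\cap Z_\ell$ with $v\notin V_i$. When $uv$ reached level $\ell$, its endpoints had the same class and the load of $v$ was at most $d_i$. So the load of $u$ was also at most $d_i$, and $uv$ is counted by $\Psi$. Adding $u$ itself and its at most three neighbors in $F$ gives at most $g^9d_i/2+4\le g^9d_i$ vertices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
By Lemma~\ref{lem:triggered} and Markov's inequality, with probability at least $3/4$ we have $|Q_\ell|\le4LN^2/g^\ell$ for all $1\le\ell\le L$. Fix tapes for which both this and the conclusion of Lemma~\ref{lem:degree} hold. The final loads sum to at most $N+8L^2N\le gN$, so
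\[
|V_i|\le gN/d_i .
\]

We first bound $|I|$. The \emph{type} of a vertex records, for each $1\le i\le\beta$, the update in which its load first exceeded $d_i$, if there is one. There are at most $S^\beta\le g^\beta$ types. Two vertices of the same type have the same class at all times, so their pair is discarded only if it belongs to $Q_L$. By Corollary~\ref{cor:active}, every pair inside $I$ was discarded. Hence $I$ has at most $1+\sqrt{2|Q_L|}\le g^{1-L/2}N$ vertices of each type. Since $L/2=16\cdot2^\beta$ and $\beta+1\le2^\beta$,
\[
|I|\le g^{\beta+1-L/2}N\le N/d_{\beta+1}.
\]

Let $\Gamma_r$ be the set of vertices within distance $r$ of $I$ in $H$. We show by induction that $|\Gamma_r|\le2gN/d_{\beta+1-r}$ for $0\le r\le\beta$. We have just seen this for $r=0$. For the step, let $i=\beta-r$. By Lemma~\ref{lem:degree} and $d_{i+1}=g^{10}d_i^2$,
\[
|\Gamma_{r+1}|\le|V_i|+g^9d_i|\Gamma_r|\le\frac{gN}{d_i}+\frac{2N}{d_i}\le\frac{2gN}{d_i}.
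\]
Thus $|\Gamma_\beta|\le2N/g<N$, and $I$ is not a $\beta$-ruling set of $H$. By Lemma~\ref{lem:sim}(a), the protocol outputs $I$ on the inputs that define $H$. This contradicts its correctness.
\end{proof}

\section{Deterministic Ruling Sets}

\subsection{The lower bound for CONGEST}

\noindent\textbf{Theorem~\ref{thm:main}.} {\itshape\MainTheorem}

\begin{proof}
Let $\beta'=5\beta+1$, $L=2^{\beta'+5}=2^{5\beta+6}$ and $m=\lfloor(k-1)/8\rfloor$. Then $m\ge L$ and
\[
8m+1\le k\le5(2m+1).
\]
Since $8L^2=2^{10\beta+15}$ and $L^5=2^{25\beta+30}$, it suffices to prove that $RB=\Omega\big(L^{-5}(n/k)^{1/(8L^2)}\big)$. We may assume that $(n/k)^{1/(8L^2)}\ge L^5$, as otherwise this is trivial. Let $N=\lfloor(n/k)^{1/(3L)}\rfloor$. Then $N\ge L^{13L}$, so the tree $\Tcal=\Tcal(N,L)$ has $M\le N$ and $A\le N^3$.

\emph{The network.} For every $u\in V$ we build a \emph{cluster} $K_u$. It consists of a copy of $\Tcal$ and pendant paths with $m$ edges each, called \emph{stems}. The free end of a stem is its \emph{tip}.
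\begin{itemize}
\item For every leaf $z$ and every pair $uv\in E$, attach one stem to the copy of $z$ in $K_u$ and one to the copy of $z$ in $K_v$. Join their tips by an edge if and only if $uv\in x_z$.
\item For every $uv\in F$, attach one stem to the root of $K_u$ and one to the root of $K_v$, and join their tips.
\end{itemize}
This uses at most $kN^2MA^{L-1}\le kN^{3L}\le n$ nodes. We reach exactly $n$ nodes by adding pendant nodes to the root of $K_1$, as part of that cluster. The nodes and their identifiers do not depend on the inputs. Contracting the clusters of the resulting network $G$ gives $H$. Because of $F$, the network is connected and has diameter $O(k\log n)$.

\emph{From $G^k$ to $H$.} Take a $\beta$-ruling set of $G^k$, and let $I$ be the set of $u\in V$ such that $K_u$ contains one of its nodes. Every node is within distance $L+m\le2m$ of the root of its cluster. So if $uv$ is an edge of $H$, every node of $K_u$ is within distance $8m+1\le k$ of every node of $K_v$. Hence $I$ is independent in $H$.

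For every $v\in V$, a simple path of length at most $\beta k$ leads from the root of $K_v$ to the ruling set. Suppose that it uses $r\ge1$ edges between clusters. A tip has at most one such edge, and distinct tips are at distance at least $2m$ inside a cluster. So $(r-1)(2m+1)\le\beta k$, which gives $r\le5\beta+1$. Thus $I$ is a $\beta'$-ruling set of $H$.

\emph{The simulation.} Each node of $\Tcal$ simulates its $N$ copies, together with the stems and pendant nodes attached to them. It knows all edges incident to these network nodes. An edge between two tips has both endpoints simulated by the same player. The only network edges between different players are the $N$ copies of each edge of $\Tcal$.

One sweep with $N(B+1)$-bit tokens therefore simulates one round; the extra bit allows for short or absent messages. In one more sweep, the root collects the $N$-bit indicator vector of $I$. By Theorem~\ref{thm:tree}, with $g=N^{1/(L+5)}$,
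\[
4RB\ge(R+1)(B+1)>\frac{g}{c_1L^3(L+5)^2\log^2g}=\Omega\big(\sqrt g/L^5\big).
\]
Finally, $\sqrt g\ge\frac12(n/k)^{1/(6L(L+5))}\ge\frac12(n/k)^{1/(8L^2)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
Suppose that $\beta<(\log k-9)/5$, so that Theorem~\ref{thm:main} applies. For constant $\beta$ and $k$ it gives $R=n^{\Omega(1)}$, which proves (a). If $k\le\sqrt n$ and $\beta\le(\log\log n)/20$, it gives $R=2^{\Omega(\sqrt{\log n})}$, which proves (b).
\end{proof}

\subsection{Streams with repeated edges}

\noindent\textbf{Theorem~\ref{thm:stream}.} {\itshape\StreamTheorem}

\begin{proof}
For the lower bound, let $L=2^{\beta+5}$. The stream lists the edges of $F$, followed by the inputs of the leaves of $\Tcal(N,L)$ in depth-first order. Its length is polynomial in $N$. A sweep simulates a pass, with the token carrying the memory. Theorem~\ref{thm:tree} gives the bound, since $1/(L+5)>2^{-\beta-6}$.

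The upper bound is a deterministic multi-pass form of the hierarchical sampling used for ruling sets by Konrad et al.~\cite{KPRR}. Let $\sigma=N^{1/(2^\beta-1)}$ and $n_i=N/\sigma^{2^i-1}$. We compute sets $V=U_0\supseteq U_1\supseteq\dots\supseteq U_\beta$ with $|U_i|\le n_i$.

In pass $i=0,\dots,\beta-1$, we store for each $v\in U_i$ a list of up to $\lceil2\sigma^{2^i}\ln N\rceil$ distinct neighbors in $U_i$. This takes $O(N\sigma\log^2N)$ bits. Let $U_{i+1}$ be a greedy hitting set for the full lists. Its size is at most $\lceil n_{i+1}/2\rceil\le n_{i+1}$. In the last pass no list is full, because $n_{\beta-1}=\sigma^{2^{\beta-1}}$. So $U_\beta=\emptyset$.

Start with $I=\emptyset$. For $i=\beta-1,\dots,0$, scan the vertices of $U_i$ whose lists from pass $i$ are not full, and add each one that has no neighbor in $I$. The list suffices for this test, since $I\subseteq U_i$. Each scanned vertex ends up within distance $1$ of $I$, and every other vertex of $U_i$ has a neighbor in $U_{i+1}$. By induction, all of $U_i$ is within distance $\beta-i$ of $I$.
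\end{proof}

\section{Discussion}

The MIS of a network can be derandomized with small messages at polylogarithmic cost~\cite{CPS,RG}. Theorem~\ref{thm:main} shows that this does not extend to all constant powers of the network, and that no fixed relaxation of the covering radius repairs it. The hard instances rely on many short paths between the same two nodes. Such paths are harmless when nodes flood a minimum random value, but they distort the sums from which conditional expectations are computed.

The main remaining question is the best ratio attainable deterministically in $n^{o(1)}$ rounds, which lies between $\Omega(\log k)$ and $k$. A second question is the right exponent for a fixed ratio $\beta$ and large $k$, which lies between $2^{-O(\beta)}$ and $1/\beta$. The algorithm of Theorem~\ref{thm:stream} is also a tree protocol, so Theorem~\ref{thm:tree} cannot be improved beyond an exponent of order $2^{-\beta}$. Finally, we have not optimized the constants, and our theorem says nothing about small powers such as $G^2$.

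\end{document}
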